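# The Sample Complexity of the Decentralized Wasserstein Barycenter Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ nodes can draw samples from its own measure, and the network wants an $\epsilon$-optimal Wasserstein barycenter on $n$ given points, with entropic regularization $\beta\ge0$. For all $\beta$ up to an inverse polylogarithm, we show that the total number of samples required is, up to logarithmic factors,
$$\frac{n}{\epsilon^2}\,\min\Big\{m,\ n,\ \frac1{\epsilon(\epsilon+\beta)}\Big\}.$$
The lower bound applies to every adaptive algorithm, even with free communication and squared Euclidean cost. The upper bound is attained by an algorithm that activates one node at a time and solves polynomially many discrete transport problems. We also prove that uneven workloads are necessary: equal workloads can cost $\epsilon^{-4}$ samples where about $\epsilon^{-2}$ suffice.

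## 1 Introduction

We study the semi-discrete Wasserstein barycenter problem (WBP)
$$\min_{p}\ \mathcal W(p)=\frac1m\sum_{i=1}^m\mathcal W_\beta(\mu_i,p).\tag{1}$$
Here $p$ is a probability vector on $n$ fixed points, $\mathcal W_\beta$ is the regularized transport cost, and $\mu_i$ is accessible only through samples drawn at node $i$.

Staib et al. [2017] gave a parallel stochastic method for (1), and Dvurechensky et al. [2018] a synchronous decentralized one. Zhang, Qian and Xie [2023] made the computation asynchronous. They bound the total number of stochastic oracle calls needed for a small dual gap, and judge it against the generic rate for smooth stochastic optimization. That comparison leaves open how many samples a barycenter actually requires. In particular, can the nodes share the sampling work, as they do when minimizing an ordinary average of expectations?

The statistical literature supplies upper bounds. The empirical barycenter needs about $n/\epsilon^2$ samples from each measure [Heinemann et al., 2020; Portales et al., 2025]. When the measures are known exactly, it suffices to look at about $\epsilon^{-2}$ of them, or $(\beta\epsilon)^{-1}$ under regularization, up to problem-dependent factors [Dvinskikh, 2020]. For $\beta=0$, combining these ideas gives about $n\epsilon^{-2}\min\{m,\epsilon^{-2}\}$ samples, while learning one distribution gives the lower bound $n\epsilon^{-2}$. The barycenter lower bounds known to us concern a single measure [Portales et al., 2025] or prescribed sample sizes on the real line [Bigot et al., 2018].

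We show that neither bound is tight in general. Let
$$R=\min\Big\{m,\ n,\ \frac1{\epsilon(\epsilon+\beta)}\Big\}.$$
Our results are the following.

- **Every algorithm needs $\tilde\Omega(nR/\epsilon^2)$ samples** (Theorem 3). In the worst case the sampling work cannot be shared until the network size reaches $\min\{n,1/(\epsilon(\epsilon+\beta))\}$. This is our main contribution.
- **$\tilde O(nR/\epsilon^2)$ samples suffice** (Theorem 2). Beyond that size, additional nodes cost nothing. For fixed $n$ and a large network, the bound improves from $\epsilon^{-4}$ to $\epsilon^{-2}$.
- **Equal workloads are suboptimal** (Theorem 4), even if only a random subset of the nodes takes part.

The lower bound uses the moment-matching method for the $\ell_1$ norm [Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Jiao et al., 2018] inside an Assouad-type argument. The new step is a construction in which one barycenter reveals the answers to about $R$ independent norm estimation problems, each at the full accuracy $O(\epsilon)$.

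The upper bound combines multilevel Monte Carlo [Giles, 2008; Blanchet and Glynn, 2015] with continuous exponential weights [Cover, 1991; Bubeck and Eldan, 2015].

## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$, $S_1(n)$ for the probability simplex, and $H(p)=-\sum_lp_l\log p_l$. Throughout, $n\ge2$, $0<\epsilon\le1/2$ and $0\le\beta\le1$. The letter $C$ denotes absolute constants that may change between occurrences. A tilde, as in $\tilde O$, hides powers of $\log(n/\epsilon)$.

### 2.1 Decentralized Wasserstein Barycenter

Let $c_l(y)\in[0,1]$ be the known cost of moving unit mass from $y$ to the support point $z_l$. A *plan* from $\mu$ to $p$ is a measurable map $y\mapsto\pi(y)\in S_1(n)$ with $\mathbb E_\mu\pi=p$. Define
$$\mathcal W_\beta(\mu,p)=\min_\pi\ \mathbb E_{Y\sim\mu}\big[\langle c(Y),\pi(Y)\rangle-\beta H(\pi(Y))\big].$$
This agrees with the definition of Zhang et al. [2023] up to a term independent of $p$. They sum over the nodes, whereas (1) averages. The standard semi-dual formula [Genevay et al., 2016] is
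$$\mathcal W_\beta(\mu,p)=\sup_{g\in\mathbb R^n}\ \langle g,p\rangle-\mathbb E_\mu\phi_g,\qquad \phi_g(y)=\beta\log\sum_le^{(g_l-c_l(y))/\beta},\tag{2}$$
with $\phi_g=\max_l(g_l-c_l)$ when $\beta=0$.

An algorithm repeatedly chooses a node $i$, using its randomness and all earlier observations, and receives a fresh sample from $\mu_i$. It *solves* (1) if, for all $\mu_1,\dots,\mu_m$, its output satisfies $\mathcal W(p)\le\min\mathcal W+\epsilon$ with probability at least $2/3$. Let $\mathcal N(m,n,\epsilon,\beta)$ be the smallest total sample budget with which (1) can be solved for every choice of costs.

**Lemma 1.** *Let $S_\mu(p)=\mathcal W_\beta(\mu,p)+\beta H(p)$.*

*(a) $S_\mu$ is convex, takes values in $[0,1]$, and has a subgradient in $[0,1]^n$ at every $p$ with positive entries.*

*(b) Let $\alpha,\delta\in(0,1]$, and let $\hat\mu$ be the empirical measure of at least $Cn\alpha^{-2}\log(n/(\alpha\delta))$ samples. Then $\|S_{\hat\mu}-S_\mu\|_\infty\le\alpha$ with probability at least $1-\delta$.*

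These facts are standard. Their proofs, and those of all theorems, are in the appendix.

### 2.2 A General Multilevel Formulation

By Lemma 1, a node can halve the uniform error of its objective by drawing four times as many samples. We abstract this as follows.

We minimize $f=\frac1m\sum_if_i$ over a convex body $\mathcal X\subset\mathbb R^d$. Node $i$ has *models* $f_i^0,\dots,f_i^L$, where $L\ge1$. All $f_i$ and $f_i^\ell$ are convex Lipschitz functions with values in $[0,1]$, and
$$\|f_i^\ell-f_i\|_\infty\le2^{-\ell}.$$
*Opening* $f_i^\ell$ costs $4^\ell$. Its values and subgradients are then free.

## 3 Algorithms and Convergence Analyses

We first give a method for the general formulation, then explain how to implement it, and finally apply it to WBP.

### 3.1 Multilevel Exponential Weights

Using one accuracy level leads to the $\epsilon^{-4}$ cost familiar from nested sampling [Hu et al., 2020]. Multilevel estimators of the objective value are cheaper [Sinha and Chakrabarty, 2024; Şen et al., 2026], but they are differences of convex functions. To keep convexity, Algorithm 1 takes differences only between linear functions. When a model is too curved to linearize, its node goes directly to the top level.

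> **Algorithm 1: Multilevel Exponential Weights (MEW)**
>
> **Input:** a small absolute constant $\theta$, $\gamma=\theta^22^{-L}/L$, $K=\lceil dL2^L/\gamma\rceil$, thresholds $\tau_\ell=\theta/(\gamma4^\ell)$, and $\Phi_1=0$.
>
> **For** $k=1,\dots,K$:
>
> 1. Let $P_k\propto e^{-\Phi_k}$ on $\mathcal X$, with mean $\bar x$ and covariance $\Sigma$. Find an interior point $x_k$ with $\|\Sigma^{-1/2}(x_k-\bar x)\|_2\le\gamma^2$.
> 2. Activate a uniformly random node $i$. Independently draw an integer $G\ge0$ with $\Pr(G\ge\ell)=4^{-\ell}$. Set $\psi_k=0$ and $g^{-1}=0$.
> 3. For $\ell=0,\dots,\min\{G,L\}$:
>    - Open $f_i^\ell$, take $g^\ell\in\partial f_i^\ell(x_k)$, and let $B^\ell(x)=f_i^\ell(x)-f_i^\ell(x_k)-\langle g^\ell,x-x_k\rangle$.
>    - Label the level *flat* or *curved*. "Flat" is allowed if $P_k(B^\ell>\tau_\ell)\le1/5$, and "curved" is allowed if this probability exceeds $1/10$.
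>    - If $\ell<L$ and the level is flat, add $\gamma4^\ell\langle g^\ell-g^{\ell-1},x-x_k\rangle$ to $\psi_k(x)$.
>    - Otherwise open $f_i^L$, add $\gamma4^\ell\big[f_i^L(x)-f_i^L(x_k)-\langle g^{\ell-1},x-x_k\rangle\big]$ to $\psi_k(x)$, and leave the inner loop.
> 4. Set $\Phi_{k+1}=\Phi_k+\psi_k$.
>
> **Output:** $\hat x=\frac1K\sum_kx_k$.

**Theorem 1.** *MEW satisfies $\mathbb Ef(\hat x)-\min f\le C2^{-L}$, and its expected cost is $O(dL^34^L)$.*

*Sketch of Proof.* Subgradients of two close models can differ greatly only if the models are curved on the bulk of $P_k$. Curvature raises both the variance of the update and the chance of opening the top level. It also concentrates $P_k$, and the total concentration is limited by a volume argument. The same potential therefore pays for both the variance and the cost.

### 3.2 Implementation of MEW

Each $\Phi_k$ is an affine function plus a nonnegative combination of at most $K$ top-level models. Hence $P_k$ is log-concave. In our application $\mathcal X$ is a simplex and the Lipschitz constant of $\Phi_k$ is polynomial in $n/\epsilon$. We can then sample from $P_k$, to any inverse polynomial accuracy in total variation, with polynomially many evaluations of $\Phi_k$ [Lovász and Vempala, 2007].

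The average $x$ of $t$ exact draws satisfies $\mathbb E\|\Sigma^{-1/2}(x-\bar x)\|_2^2=d/t$. So $O(dK/\gamma^4)$ draws give a valid $x_k$, and $O(\log(KL))$ further draws give a valid label. With suitable constants, all these estimates are valid with probability at least $0.99$. They use no samples from the $\mu_i$.

### 3.3 The Wasserstein Barycenter Algorithm

Each node keeps one stream of samples and reuses it across activations. Let $\hat\mu_i(t)$ be the empirical measure of its first $t$ samples. Put $t_0=\lceil Cn\log(n/\epsilon)\rceil$ and $\Omega(p)=\log n-H(p)$.

> **Algorithm 2: Multilevel Wasserstein Barycenter**
>
> **If $R=n$:** set $L=\lceil\log_2(C\epsilon^{-1}\log n)\rceil$ and $\mathcal X=(1-2^{-L})S_1(n)+2^{-L}\mathbf 1/n$. Run MEW with
> $$f_i^\ell=\frac{S_{\hat\mu_i(4^\ell t_0)}+\beta\Omega}{1+\log n}.$$
> Abort if the cost would exceed ten times the bound of Theorem 1.
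>
> **Otherwise:** set $K=\big\lceil\frac{C\log(n/\epsilon)}{\epsilon(\epsilon+\beta)}\big\rceil$, $b_k=\frac{\epsilon K}{100\log n}+\beta k$ and $t=\lceil10^4t_0/\epsilon^2\rceil$. For $k=1,\dots,K$:
>
> 1. Set $p^k\propto\exp\big(-\sum_{j<k}g^j/b_k\big)$.
> 2. Activate a uniformly random node $i$, which returns $g^k\in\partial S_{\hat\mu_i(t)}(p^k)\cap[0,1]^n$.
>
> Output $\frac1K\sum_kp^k$.

The second branch is the regularized dual averaging method of Xiao [2010].

**Theorem 2.** *Algorithm 2 solves (1) with $O(nR\,\epsilon^{-2}\log^6(n/\epsilon))$ samples in total and $\tilde O(n/\epsilon^2)$ samples at any one node. It uses $\mathrm{poly}(n/\epsilon)$ arithmetic operations and solutions of discrete, possibly regularized, transport problems of polynomial size.*

**Remark 1.** On any connected network, the algorithm can be run by passing a token that carries the current state. Nodes answer queries with a value and a subgradient, so raw samples are never transmitted. No common clock is needed, and the output does not depend on message delays. The iterations are sequential, and we make no optimality claim about communication or elapsed time.

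## 4 Lower Bounds

Both theorems in this section hold for $c_l(y)=\|y-z_l\|_2^2$ on a ball of radius $1/2$ in dimension $O(\log n)$. They also hold when all $\mu_i$ are required to have densities.

### 4.1 Arbitrary Algorithms

**Theorem 3.** *If $\epsilon\le1/C$ and $\beta\le1/(C\log^2(n/\epsilon))$, then*
$$\mathcal N(m,n,\epsilon,\beta)\ge\frac{nR}{C\epsilon^2\log^2n}.$$

*Sketch of Proof.* Split the support into a hidden part and a visible part. A third of the nodes force the barycenter to be uniform on the hidden part. Every other node has slightly too much mass near some hidden points, and the excess must move to a prescribed half of the visible part. The total excess is an $\ell_1$ norm, and estimating it within $O(\epsilon)$ takes about $n/\epsilon^2$ samples.

Nodes with complementary halves then fix the sign of one linear functional of the barycenter. We choose the halves from the rows of a Hadamard matrix. This lets $D\approx R$ signs be imposed at once, while the visible weights change by a relative amount of only about $\epsilon\sqrt D$. Every $\epsilon$-optimal barycenter reveals most of these signs.

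**Corollary 1.** *In the range of Theorem 3,*
$$\mathcal N(m,n,\epsilon,\beta)=\tilde\Theta\Big(\frac n{\epsilon^2}\min\Big\{m,\ n,\ \frac1{\epsilon(\epsilon+\beta)}\Big\}\Big).$$

### 4.2 Algorithms with Equal Workloads

**Theorem 4.** *Let $\beta=0$, $m\ge3$, $n\ge C\log^3(mn)$ and $\epsilon\le1/(C\log(mn))$. Suppose an algorithm solves (1) by sampling from at most $m'$ adaptively chosen nodes, at most $t$ times each. Then*
$$t\ge\frac{n}{C\epsilon^2\log(mn)}\qquad\text{and}\qquad m'\ge\frac1C\min\{m,\epsilon^{-2}\}.$$

Thus a synchronous method that loads all nodes equally needs about $mn/\epsilon^2$ samples. Restricting it to a subset of nodes does not close the gap. For $m=\lceil\epsilon^{-2}\rceil$ and $n=\lceil C\log^3(1/\epsilon)\rceil$, equal workloads cost $m't=\tilde\Omega(\epsilon^{-4})$, while Algorithm 2 uses $\tilde O(\epsilon^{-2})$.

## 5 Conclusion

We determined the total sample complexity of semi-discrete WBP up to logarithmic factors, jointly in the network size, support size, accuracy and regularization. Small networks cannot share the sampling work. Large networks can, but the optimal rate in general requires very uneven workloads. Our lower bound does not cover constant regularization or fixed ambient dimension, where the answer may be smaller.

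## Appendix

### A Proof of Lemma 1

(a) $S_\mu(p)$ is the minimum over plans of $\mathbb E[\langle c,\pi\rangle+\beta\,\mathrm{KL}(\pi\|p)]$. This expression is nonnegative and jointly convex in $(\pi,p)$, and it is at most $1$ for $\pi\equiv p$. This proves convexity and the range.

If $p$ has positive entries, (2) has a maximizer $g$, which is a subgradient of $\mathcal W_\beta(\mu,\cdot)$. For $\beta>0$, the vector $g-\beta\log p$ is then a subgradient of $S_\mu$ on the simplex. Optimality gives
$$g_l-\beta\log p_l=-\beta\log\mathbb E\,e^{-(c_l+\phi_g)/\beta},$$
which varies by at most $1$ over $l$. For $\beta=0$, raising each $g_l$ to at least $\max g-1$ leaves $\phi_g$ unchanged and preserves optimality. In both cases, adding a constant puts the subgradient in $[0,1]^n$.

(b) By (2), the error is at most $\sup_g|\mathbb E_{\hat\mu}\phi_g-\mathbb E_\mu\phi_g|$, and we may assume $\max g=0$. Let $r=1+\log(8n/\alpha)$. Raising all entries to at least $-r$ changes $\phi_g$ by at most $\beta ne^{-(r-1)/\beta}\le\alpha/8$, and not at all if $\beta=0$. Rounding to a grid of mesh $\alpha/8$ changes it by at most $\alpha/8$ more.

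Each $\phi_g$ ranges over an interval of length at most $1$. Apply Hoeffding's inequality with deviation $\alpha/2$ and take a union bound over the at most $(1+8r/\alpha)^n$ grid points. ∎

### B Proof of Theorem 1

In Steps 1–3, fix an iteration $k$. Condition on the past, on $x_k$ and $i$, and on the subgradients and labels of all levels, which we may regard as generated before $G$. Let $s$ be the first curved level, or $L$ if there is none. Write $X\sim P_k$ and $\|\zeta\|=(\zeta^\top\Sigma\zeta)^{1/2}$. Constants in these steps do not depend on $\theta$.

**Step 1: Comparing subgradients.** A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Z\ge0)\ge1/e$ and $\Pr(|Z|>t)\le e^{1-t}$ [Lovász and Vempala, 2007, Section 5]. Hence $\Pr(Z\ge1/8)>1/5$. Also $\mathbb E|Z|^j\le e\,j!$, so $\mathbb Ee^{\lambda Z}\le1+6\lambda^2$ for $|\lambda|\le1/2$.

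Marginals of $P_k$ are log-concave, and $|\langle\zeta,x_k-\bar x\rangle|\le\gamma^2\|\zeta\|\le\|\zeta\|/40$. Together with Chebyshev's inequality, this gives
$$\Pr\big(\langle\zeta,X-x_k\rangle\ge\|\zeta\|/10\big)>\tfrac15,\qquad\Pr\big(\langle\zeta,X-x_k\rangle>6\|\zeta\|\big)\le\tfrac1{25},\tag{3}$$
$$\log\mathbb E\,e^{\langle\zeta,X-x_k\rangle}\le6\|\zeta\|^2+\gamma^2\quad\text{if }\|\zeta\|\le\tfrac12.\tag{4}$$

Let $h,h'$ be convex with $\|h-h'\|_\infty\le\alpha$ and subgradients $g,g'$ at $x_k$. Put $B(x)=h(x)-h(x_k)-\langle g,x-x_k\rangle$. Convexity of $h'$ gives $\langle g'-g,x-x_k\rangle\le B(x)+2\alpha$. By the first part of (3),
$$\Pr(B(X)>\tau)\le\tfrac15\quad\Longrightarrow\quad\|g'-g\|\le10\tau+20\alpha.\tag{5}$$

**Step 2: A measure of curvature.** Choose $Q\ge0$ with $\Pr(B^L>Q)\le\frac1{20}\le\Pr(B^L\ge Q)$, and let $q=\min\{Q,\tau_s\}$. Applying (5) with $h=f_i^L$ gives
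$$\|g^L-g^\ell\|\le10Q+40\cdot2^{-\ell}\qquad(0\le\ell\le L).\tag{6}$$
If $0\le\ell<s$, then level $s-1$ is flat and $\tau_{s-1}=4\tau_s$. By (5) with $h=f_i^{s-1}$, both $g^L$ and $g^\ell$ lie within $40\tau_s+40\cdot2^{-\ell}$ of $g^{s-1}$. Also, (5) with $h=0$ gives $\|g^L\|\le20$. Therefore
$$\|g^L-g^\ell\|\le80(q+2^{-\ell})\qquad(-1\le\ell<s).\tag{7}$$

Now suppose $s<L$. We have $B^s(x)\le B^L(x)+\langle g^L-g^s,x-x_k\rangle+4\cdot2^{-s}$. By (3) and (6), $B^s(X)\le61Q+244\cdot2^{-s}$ with probability greater than $9/10$. Since level $s$ is curved and $2^{-s}\le\theta\tau_s$, we get $\tau_s\le61Q+244\theta\tau_s$. For small $\theta$ this gives $\tau_s\le122q$, that is,
$$4^{-s}\le122\,\gamma q/\theta\qquad\text{if }s<L.\tag{8}$$

**Step 3: One update.** Level $\ell\le s$ is reached with probability $4^{-\ell}$. The linear terms therefore telescope in expectation:
$$\mathbb E_G\,\psi_k(x)=\gamma\big(f_i^L(x)-f_i^L(x_k)\big).\tag{9}$$
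Let $J=\min\{G,s\}$ and $\omega=\gamma4^s\mathbf 1\{G\ge s\}$. Then $\psi_k(x)=\langle\zeta,x-x_k\rangle+\omega B^L(x)$, where
$$\zeta=\gamma\sum_{\ell=0}^J4^\ell(\tilde g^\ell-g^{\ell-1}),\qquad\tilde g^\ell=g^\ell\ \ (\ell<s),\qquad\tilde g^s=g^L.$$
By (7), $\|\zeta\|\le C\gamma(4^Jq+2^J)$. Since $\gamma4^sq\le\theta$ and $\gamma2^L\le\theta^2$, we have $\|\zeta\|\le1/4$ for small $\theta$. Moreover,
$$\mathbb E_G\|\zeta\|^2\le C\gamma^2\sum_{\ell\le s}(4^\ell q^2+1)\le C(\theta\gamma q+\gamma^2L).$$

Because $\omega q\le1/2$ and $\Pr(B^L\ge q)\ge1/20$, we have $\mathbb E_Xe^{-2\omega B^L}\le1-\omega q/20$. Cauchy–Schwarz and (4) give
$$-\log\mathbb E_Xe^{-\psi_k}\ge\omega q/40-12\|\zeta\|^2-\gamma^2.$$
Since $\mathbb E_G\,\omega=\gamma$ and $\gamma L\le2^{-L}$, fixing $\theta$ small enough yields
$$\mathbb E_G\big[-\log\mathbb E_Xe^{-\psi_k}\big]\ge\gamma q/80-C\gamma2^{-L}.\tag{10}$$

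**Step 4: Accuracy.** Let $x^*$ minimize $f$, and let $\nu$ be uniform on $x^*+2^{-L}(\mathcal X-x^*)$. This set has relative volume $2^{-dL}$, and $f\le f(x^*)+2^{-L}$ on it. Telescoping and Jensen's inequality give
$$-\sum_k\log\mathbb E_{P_k}e^{-\psi_k}=-\log\mathbb E_{P_1}e^{-\Phi_{K+1}}\le dL+\sum_k\mathbb E_\nu\psi_k.$$
By (9), the expectation of $\mathbb E_\nu\psi_k$ is at most $\gamma(f(x^*)-\mathbb Ef(x_k)+3\cdot2^{-L})$. Write $q_k$ for the value of $q$ in iteration $k$. Using (10),
$$\sum_k\mathbb E\big[f(x_k)-f(x^*)+q_k/80\big]\le dL/\gamma+CK2^{-L}\le CK2^{-L}.\tag{11}$$
The accuracy bound follows by convexity.

**Step 5: Cost.** The levels visited by the inner loop cost at most $L+1$ per iteration in expectation. If $s<L$, the top level is opened in addition with probability $4^{-s}$. By (8) and (11), these additional openings have total expected cost $O(4^L\gamma K2^{-L})=O(K)$. The total is $O(KL)=O(dL^34^L)$. ∎

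### C Proof of Theorem 2

Put $f_i=(S_{\mu_i}+\beta\Omega)/(1+\log n)$, so that $\mathcal W=(1+\log n)f-\beta\log n$. Call a model *bad* if its uniform error exceeds $2^{-\ell}$ in the first branch, or $\epsilon/100$ in the second.

The activated nodes are chosen independently of the sample streams, and $K$ is polynomial in $n/\epsilon$. By Lemma 1(b), no activated node has a bad model, with probability at least $0.99$. Consider an ideal run in which every bad model is replaced by the exact function, and every invalid estimate from Section 3.2 by a valid one. It agrees with the real run with probability at least $0.98$. We analyze it conditionally on the streams.

**First branch.** Restricting to $\mathcal X$ increases $\min f$ by at most $2^{-L}$. By Theorem 1, the expected gap in $\mathcal W$ is at most $\epsilon/10$. Apply Markov's inequality to both the gap and the cost. The success probability is at least $0.78$, and the number of samples is
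$$O(nL^34^Lt_0)=O(n^2\epsilon^{-2}\log^6(n/\epsilon)).$$
On $\mathcal X$, all models have subgradients with entries $O(\log(n/\epsilon))$, so Section 3.2 applies.

**Second branch.** Let $G_k=\sum_{j\le k}g^j$ and
$$\Gamma_b(G)=\min_p\ \langle G,p\rangle+b\Omega(p)=-b\log\frac1n\sum_le^{-G_l/b}.$$
The point $p^k$ attains $\Gamma_{b_k}(G_{k-1})$. By Hoeffding's lemma and $b_k=b_{k-1}+\beta$,
$$\Gamma_{b_k}(G_k)\ge\Gamma_{b_k}(G_{k-1})+\langle g^k,p^k\rangle-\frac1{8b_k}\ge\Gamma_{b_{k-1}}(G_{k-1})+\beta\Omega(p^k)+\langle g^k,p^k\rangle-\frac1{8b_k}.$$
Sum over $k$, and bound $\Gamma_{b_K}(G_K)$ by its objective at a minimizer of $\mathcal W$. By convexity, the expected gap of the output is at most
$$\frac{2\epsilon}{100}+\frac{b_0\log n}K+\frac18\min\Big\{\frac1{b_0},\frac{1+\log K}{\beta K}\Big\}\le\frac\epsilon{10}.$$
Markov's inequality gives the success probability. At most $\min\{m,K\}=O(R\log(n/\epsilon))$ nodes draw samples, and each draws $O(t_0/\epsilon^2)$.

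In both branches, no stream is read beyond $\tilde O(n/\epsilon^2)$ samples. ∎

### D Proof of Theorem 3

**Step 1: Geometry and a basic bound.** Random sign vectors give unit vectors $w_1,\dots,w_n$ in dimension $O(\log n)$ with $|\langle w_j,w_l\rangle|\le1/5$ for $j\ne l$. Put $z_l=w_l/2$. Identify the *edge* $\{j,l\}$ with the point $y=(z_j+z_l)/2$, allowing loops $j=l$. Then
$$c_r(y)=\|y\|_2^2+\tfrac14-\tfrac14\langle w_j+w_l,w_r\rangle.$$
So the endpoints of an edge have equal cost, and every other destination costs at least $1/10$ more. Mass that a plan sends to a non-endpoint is called *misrouted*.

Our measures will be supported on edges. To obtain densities, replace each sample $Y$ by $(1-\epsilon/4)Y+(\epsilon/4)Z$, with $Z$ independent and uniform on the ball. By (2), this changes $\mathcal W$ by at most $\epsilon/2$, which affects only the constants.

Let $\Lambda=\log(n/\epsilon)\ge1$. By assumption we may take $\beta\Lambda\le1/160$. For $\pi\in S_1(n)$ and a nonempty set $T\subset[n]$, the Gibbs inequality gives
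$$H(\pi)\le\Lambda\,\pi(T^c)+\log(|T|+ne^{-\Lambda})\le\Lambda\,\pi(T^c)+\log|T|+\epsilon.\tag{12}$$

Suppose first that all $\mu_i$ equal $\sum_lq_l\delta_{z_l}$, so that $\mathcal W(q)\le0$. Let an optimal plan to $p$ misroute mass $v$. Using (12) with $T=\{l\}$ at $z_l$ gives $\mathcal W(p)\ge v/20-\epsilon$. Thus every $\epsilon$-optimal $p$ is within $40\epsilon$ of $q$ in total variation. Learning $q$ to this accuracy with probability $2/3$ takes $\Omega(n/\epsilon^2)$ samples (see, e.g., [Canonne, 2020]).

This proves the theorem when $R\le C_0\log^2n$, for any fixed $C_0$. From now on assume $R>C_0\log^2n$, and put
$$D=\Big\lfloor\frac R{C_1\log n}\Big\rfloor.$$
We choose $C_1$ large and then $C_0$ large. Then $n$ is large, $\epsilon\log n\le C_0^{-1/2}$, and $1\le D\le\min\{m/3,n/4\}$.

**Step 2: The instance.** Let $J$ be the least even integer with $2^J\ge100n$. There are probability laws $\Pi_+,\Pi_-$ on $[-1,1]$ that have equal moments up to order $J$ and satisfy
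$$\mathbb E_{\Pi_+}|x|-\mathbb E_{\Pi_-}|x|=2\kappa,\qquad\frac1{CJ}\le\kappa\le\frac12.$$
This is Lemma 1 of Cai and Low [2011], together with Bernstein's theorem on polynomial approximation of $|x|$. Set
$$\rho_0=\mathbb E_{\Pi_+}|x|-\kappa/2\in[0,1],\qquad\Delta=10^5\epsilon,\qquad a=\Delta/\kappa.$$
Since $a\le C\epsilon\log n$, our assumptions give $a\le1/4$ and $\beta\Lambda a\le\epsilon/2$.

Choose a *visible* set $V\subset[n]$ whose size is a power of two in $(n/4,n/2]$. Choose a disjoint *hidden* set $U$ of the largest possible even size $N$. Split $U$ into pairs and put $u=1/(2N)$.

A vector $x\in[-1,1]^U$ is *drawn from $\Pi_\pm$* if the pairs independently receive values $(\xi,-\xi)$ with $\xi\sim\Pi_\pm$. Write $\rho(x)=\frac1N\sum_j|x_j|$. Then
$$\sum_jx_j=0,\qquad ua\sum_j(x_j)_+=a\rho(x)/4.$$

For a half $A$ of $V$, with $A'=V\setminus A$, define the probability measure $\mu(A,x)$ by spreading each mass below uniformly over its set of edges.

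| Edges | Total mass |
|---|---|
| from $j$ to $A$, for each $j\in U$ | $u(1+ax_j)$ |
| from $j$ to $A'$, for each $j\in U$ | $ua$ |
| non-loop edges inside $A$ | $1/4-a\rho_0/4$ |
| non-loop edges inside $A'$ | $1/4-a/2+a\rho_0/4$ |

The *anchor* measure puts mass $u$ on the loop at each $j\in U$. It spreads the remaining mass $1/2$ uniformly over the non-loop edges inside $V$.

Let $h_1,\dots,h_D\in\{\pm1\}^V$ be mutually orthogonal and orthogonal to $\mathbf 1$; rows of a Sylvester–Hadamard matrix will do. For $s=\pm1$, put $A_{k,s}=\{l:h_k(l)=s\}$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_D$. For each *type* $(k,s)$, independently draw $x^{k,s}$ from $\Pi_{s\sigma_k}$, and give $\mu(A_{k,s},x^{k,s})$ to a fixed group of $\lfloor m/(3D)\rfloor\ge m/(6D)$ nodes. The remaining nodes, at least $m/3$ of them, are anchors.

Let $\vartheta=\Delta\sum_k\sigma_kh_k$. By Hoeffding's inequality, with probability at least $0.99$,
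$$\|\vartheta\|_\infty^2\le2\Delta^2D\log(200n)\le\frac{\epsilon}{16(\epsilon+\beta)}.\tag{13}$$
Also, every $\rho(x^{k,s})$ is within $\kappa/4$ of its mean given $\sigma$, except with probability $4De^{-N\kappa^2/16}\le0.01$. In that case
$$\rho(x^{k,s})\le\rho_0+s\sigma_k\kappa,\qquad\rho(x^{k,\sigma_k})\ge\rho_0+\kappa/4.\tag{14}$$
Call the instance *good* if (13) and (14) hold. This has probability at least $0.98$.

In Steps 3 and 4, fix a good instance and normalize the objectives by
$$F_i(p)=\mathcal W_\beta(\mu_i,p)-\mathbb E_{\mu_i}\min_lc_l+\tfrac\beta2\log2,\qquad F=\frac1m\sum_iF_i.$$

**Step 3: A point with $F(p^*)\le\epsilon$.** Let $p^*_j=u$ on $U$, $p_l^*=(1+\vartheta_l)/(2|V|)$ on $V$, and $p^*=0$ elsewhere. By (13), $\|\vartheta\|_\infty\le1/4$, so $p^*\in S_1(n)$. Orthogonality gives
$$p^*(A_{k,s})=\tfrac14+\tfrac14s\sigma_k\Delta.$$
We give every node a plan to $p^*$ with no misrouted mass.

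Consider type $(k,s)$, and write $A=A_{k,s}$ and $x=x^{k,s}$. As each $b_j$ ranges over $[ua(x_j)_+,\,ua(1+x_j)]$, the sum $\sum_jb_j$ ranges over $[a\rho(x)/4,\,a/2]$. By (14), we can choose the $b_j$ so that
$$\sum_jb_j=a(\rho_0+s\sigma_k\kappa)/4.$$
From the edges between $j$ and $A$, send mass $b_j$ uniformly to $A$ and the rest to $j$. From the edges between $j$ and $A'$, send mass $b_j-uax_j\in[0,ua]$ to $j$ and the rest uniformly to $A'$. Each $j$ then receives exactly $u$. Counting their internal edges, $A$ and $A'$ receive the correct totals.

It remains to distribute mass within each $T\in\{A,A'\}$. For anchors, send each loop to its endpoint and take $T=V$. Let $M_T$ be the mass of the edges inside $T$. It is at least $1/8$ for a half and equals $1/2$ for $V$, so
$$\lambda=\frac{|T|-1}{4M_T|V|}\le1.$$
Let the edge $\{l,l'\}$ send the fraction $\frac12+\lambda(\vartheta_l-\vartheta_{l'})\in[0,1]$ of its mass to $l$. Then $l$ receives
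$$\frac{M_T}{|T|}+\frac{\vartheta_l-\bar\vartheta_T}{2|V|}$$
from these edges, where $\bar\vartheta_T$ is the mean of $\vartheta$ on $T$. Hence the plan has marginal $p^*$.

The binary entropy at $\frac12+y$ is at least $\log2-4y^2$. So the plan has entropy at least $\log2-16\|\vartheta\|_\infty^2$ on each edge inside $V$. These edges have total mass between $(1-a)/2$ and $1/2$. By (13),
$$F_i(p^*)\le\beta a+8\beta\|\vartheta\|_\infty^2\le\epsilon.$$

**Step 4: Every $\epsilon$-optimal point reveals most signs.** Let $p$ be $\epsilon$-optimal, so that $F(p)\le2\epsilon$. Let $v_i$ be the mass misrouted by an optimal plan from $\mu_i$ to $p$. Put
$$v=\frac1m\sum_iv_i,\qquad\eta=\sum_{j\in U}|p_j-u|.$$
At an anchor, both $\sum_j(p_j-u)_+$ and $\sum_j(u-p_j)_+$ are at most $v_i$. Hence $v_i\ge\eta/2$ for anchors, and $\eta\le6v$.

Now take any node and apply (12) edge by edge. Use $T=\{j\}$ for an edge containing $j\in U$, and let $T$ be the two endpoints for an edge inside $V$.

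Edges of the first kind have total mass at most $(1+a)/2$. They send at least $p(U)-v_i\ge\frac12-\eta-v_i$ to their sets $T$. Edges of the second kind have total mass at most $1/2$ and send at most $v_i$ outside their sets $T$. Therefore
$$F_i(p)\ge v_i/10-\beta\Lambda(2v_i+\eta+a)-\beta\epsilon.$$
Averaging gives $F(p)\ge v/20-\epsilon$. Consequently $v\le60\epsilon$ and $\eta\le360\epsilon$.

Let $\hat\sigma_k$ be the sign of $\sum_{l\in V}h_k(l)p_l$, with ties resolved as $+1$. Suppose $\hat\sigma_k\ne\sigma_k$, and consider a node $i$ of type $(k,\sigma_k)$, with half $A$ and vector $x$. Then
$$p(A)\le p(V)/2\le\tfrac14+\eta/2.$$
Let $U_+=\{j:x_j>0\}$. By (14), the edges inside $A$ and the edges from $U_+$ to $A$ have total mass
$$\tfrac14+u|U_+|+\tfrac a4(\rho(x)-\rho_0)\ge\tfrac14+u|U_+|+\Delta/16.$$
Their endpoints lie in $A\cup U_+$, and $p(A\cup U_+)\le\frac14+u|U_+|+3\eta/2$. Hence
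$$v_i\ge\Delta/16-3\eta/2\ge3600\epsilon.$$
Each wrong sign thus contributes at least $600\epsilon/D$ to $v$. So at most $D/10$ signs are wrong.

**Step 5: Each sign is expensive.** Let $r=\lfloor J/(4ea^2)\rfloor$, which is at least $J$, and let $M=\lfloor Nr/6\rfloor$. Since $a\le C\epsilon J$,
$$M\ge\frac n{C\epsilon^2J}.$$
Let $\mathbb P_\pm$ be the law of $M$ samples from $\mu(A,x)$ when $x$ is drawn from $\Pi_\pm$. We claim that
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le N2^{-J}.\tag{15}$$

For each hidden pair, a sample is an edge from that pair to $A$ with probability $1/N$, whatever $x$ is. Given this, the member of the pair is chosen by a coin with probabilities $(1\pm a\xi)/2$. Nothing else in the sample depends on $x$. A given coin is tossed at least $r$ times with probability at most
$$\binom MrN^{-r}\le(e/6)^r\le2^{-J}.$$

Condition on everything except the outcomes of the coins. The outcomes for different pairs are then independent. The outcomes $\chi\in\{\pm1\}^{r'}$ of $r'\le r$ tosses have density $\mathbb E_{\Pi_\pm}\prod_t(1+a\xi\chi_t)$ with respect to the uniform law. Expand the product. The terms of degree at most $J$ agree under the two priors. By Parseval's identity, the squared $L^2$ distance between the densities is at most
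$$4\sum_{j>J}\binom rja^{2j}\le4\sum_{j>J}\Big(\frac{era^2}j\Big)^j\le4\sum_{j>J}4^{-j}\le4^{1-J}.$$
Their total variation distance is therefore at most $2^{-J}$. Summing both contributions over the $N/2$ pairs proves (15).

**Step 6: Adaptive algorithms.** Suppose an algorithm solves (1) with at most $DM/100$ samples. By Steps 2 and 4, at most a tenth of its signs $\hat\sigma_k$ are wrong with probability at least $0.98\cdot\frac23>0.65$. The expected fraction of wrong signs is therefore at most $0.415$.

Serve all nodes of one type from a single i.i.d. stream. Let $E_k$ be the event that the algorithm reads more than $M$ samples in total from the streams $(k,+1)$ and $(k,-1)$. The budget gives $\sum_k\Pr(E_k)\le D/100$.

Define $\sigma'_k=+1$ on $E_k$ and $\sigma_k'=\hat\sigma_k$ otherwise. This estimator can be computed from the first $M$ samples of those two streams, together with data independent of $\sigma_k$. By (15), its laws under $\sigma_k=\pm1$ are within $0.02$ in total variation. Hence
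$$\Pr(\hat\sigma_k\ne\sigma_k)\ge\Pr(\sigma'_k\ne\sigma_k)-\Pr(E_k)\ge0.49-\Pr(E_k).$$
The expected fraction of wrong signs is thus at least $0.48$, a contradiction. We conclude that
$$\mathcal N>\frac{DM}{100}\ge\frac{nR}{C\epsilon^2\log^2n}.\qquad∎$$

### E Proof of Theorem 4

**Step 1: Samples per node.** Use the instance of Appendix D with $D=1$, and let $J$ be the least even integer with $2^J\ge100mn$. This time, draw $x$ independently for every non-anchor node, from the prior of its type.

The assumption on $\epsilon$ gives $a\le1/4$ and $\|\vartheta\|_\infty=\Delta\le1/4$. The assumption on $n$ gives $2me^{-N\kappa^2/16}\le0.01$, so (14) holds at all non-anchor nodes with probability at least $0.99$. Steps 3 and 4 treat each node separately and remain valid. The algorithm therefore recovers $\sigma_1$ with probability at least $0.66$.

If $t\le M$, then by (15) the first $t$ samples of all nodes have laws within $mN2^{-J}\le0.01$ under the two values of $\sigma_1$. This is a contradiction, so $t>M\ge n/(C\epsilon^2\log(mn))$.

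**Step 2: Number of nodes.** Let $\lambda=20\max\{\epsilon,m^{-1/2}\}$. If $\lambda>1/4$, the claim follows from $m'\ge1$. Otherwise, choose one of $z_1,z_2$ uniformly as the favored point. Independently, let each $\mu_i$ be the point mass at the favored point with probability $\frac12+\lambda$, and the point mass at the other point otherwise.

With probability at least $0.99$, a fraction at least $(1+\lambda)/2$ of the nodes hold the favored point. The objective is linear in $p$, and all costs between distinct support points lie in $[0.4,0.6]$. So every other vertex of the simplex is worse than the favored one by at least $0.4\lambda\ge8\epsilon$.

An $\epsilon$-optimal $p$ thus puts more than half of its mass on the favored point. The algorithm therefore distinguishes coins of bias $\frac12\pm\lambda$ with probability at least $0.66$ from $m'$ tosses. By Pinsker's inequality, $m'\ge1/(C\lambda^2)$. ∎
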